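# THE TOTAL CONTACT FORCE IN AN OBSTACLE PROBLEM WITH POSSIBLY NONSYMMETRIC OPERATOR. A SZEGŐ CONDITION AND ITS APPLICATION TO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the obstacle problem in a smooth bounded domain for a uniformly elliptic operator in divergence form with bounded measurable, possibly nonsymmetric coefficients. For every $H^2$ obstacle which is nonpositive on the boundary, the total contact force is comparable with a logarithmic integral of the elliptic measure of the transposed principal part, up to an additive term given by norms of the data and the state. For a coercive operator, the force is finite for all Lipschitz obstacles if and only if the corresponding Poisson kernel satisfies Szegő's condition $\log k\in L_1$. This condition holds for leading coefficients in $H^{1/2}$, and the exponent $1/2$ cannot be lowered. We construct a planar control problem with continuous coefficients in which the force is infinite for every admissible control, and becomes bounded when the coefficient matrix is transposed.

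## Introduction

Lovíšek [16, Section 3] studies an obstacle problem in which a control enters both the obstacle and the coefficients of a nonsymmetric operator. The cost contains the total mass $\mu(\Omega)$ of the contact measure. The coefficients are only continuous, and the obstacle may reach the level at which the membrane is fixed on $\partial\Omega$. The measure $\mu$ is finite on compact subsets of $\Omega$, which suffices for the lower semicontinuity argument given there. We ask when this cost is finite, and what determines its size.

The classical tool is the inequality of Lewy and Stampacchia [15], which bounds $\mu$ in terms of the operator applied to the obstacle. It gives a sufficient condition and requires differentiating the coefficients. In the theory with measure data [8], the existence of a potential of a finite measure above the obstacle is taken as a hypothesis. We give a necessary and sufficient condition, with a two-sided estimate, and need no regularity of the coefficients.

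The condition involves the elliptic measure $\omega$, whose relation to the surface measure $\sigma$ has been studied extensively. It can be singular for continuous coefficients (Caffarelli, Fabes and Kenig [4], Modica and Mortola [17]). Square Dini and Carleson conditions give the scale-invariant property $\omega\in A_\infty$ (Fabes, Jerison and Kenig [10], Fefferman, Kenig and Pipher [11], Kenig and Pipher [14]). Square functions of bounded solutions characterize both $A_\infty$ (Kenig, Kirchheim, Pipher and Toro [13]) and the qualitative property $\sigma\ll\omega$ (Cao, Domínguez, Martell and Tradacete [6]). Szegő's condition lies between these two properties. The closest result about it that we know is due to Azzam [2], who compares the logarithmic integral of harmonic measure in a rough domain with a square sum measuring the flatness of the boundary. To our knowledge, the connection with the contact force is new.

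Several ideas in the proofs are borrowed. The dual description of the force is a version of Fuglede's capacity of a function [12]. The decomposition into Whitney regions is in the spirit of Aikawa [1]; see also Borichev, Nicolau and Thomas [3] on superharmonic majorants in the disc. The logarithm enters through a variant of Stein's reverse maximal inequality [19]. Section 2 adapts the integration by parts of [14] to supersolutions, and Section 3 uses Riesz products, as does [17].

In Section 1 we prove the two-sided estimate. In Section 2 we bound the force, and hence the logarithmic integral, by an integral of the squared oscillation of the coefficients, with no Carleson condition. Section 3 contains the example which separates an operator from its transpose. In Section 4 we apply these results to the control problem of [16].

## 1. Problem Statement and Main Result

### 1.1. On elliptic measure.

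Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary, and fix $x_0\in\Omega$. We write $\delta(x)=\operatorname{dist}(x,\partial\Omega)$, $B_x=B(x,\delta(x)/2)$ and $\Delta(\xi,r)=B(\xi,r)\cap\partial\Omega$. Let $N$ be the inner unit normal and $\sigma$ the surface measure, normalized by $\sigma(\partial\Omega)=1$. Near the boundary, $(\xi,t)$ denotes the point $\xi+tN(\xi)$. We fix $\rho\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $\delta$ near $\partial\Omega$.

The coefficients are a matrix $\mathcal A$, vectors $\mathcal Q,\mathcal B$ and a scalar $a_0$. They are real and measurable, and satisfy

$$
\text{(H1)}\qquad
\begin{cases}
1^\circ.\ \ \mathcal A(x)\zeta\cdot\zeta\ge\alpha|\zeta|^2\quad\text{for all }\zeta\in\mathbb R^n,\text{ where }\alpha>0;\\
2^\circ.\ \ |\mathcal A|,\ |\mathcal Q|,\ |\mathcal B|,\ |a_0|\le M.
\end{cases}
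$$

Unless stated otherwise, positive constants $c,C$ depend only on $\Omega,x_0,\alpha,M$. For $X,Y\in[0,\infty]$, the notation $X\approx Y$ means $cY\le X\le CY$.

Put $Lv=-\operatorname{div}(\mathcal A\nabla v)$ and $L^*v=-\operatorname{div}(\mathcal A^T\nabla v)$. Let $\omega^y$ be the elliptic measure **of $L^*$**, so that $y\mapsto\int g\,d\omega^y$ solves $L^*v=0$ with continuous boundary values $g$. Put $\omega=\omega^{x_0}$. Let $G(\cdot,x)$ be the Green function of $L^*$ with pole $x$. Then $G(y,\cdot)$ is the Green function of $L$ with pole $y$.

Besides Harnack's inequality, we use the following standard facts. See [5] and, for nonsymmetric matrices, [9, Section 1.3]. There are constants $\beta>0$ and $0<r_0<\min\{1,\delta(x_0)/2\}$, with the coordinates $(\xi,t)$ valid for $t\le r_0$, such that:

**(G1)** $\omega(\Delta(\xi,2r))\le C\omega(\Delta(\xi,r))$ for all $\xi\in\partial\Omega$ and $r>0$.

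**(G2)** $G(y,x)\le C|x-y|^{2-n}\bigl(1+\log^+(\delta(x)/|x-y|)\bigr)$.

**(G3)** If $r\le r_0$, $|y-\xi|\ge2r$, $z=(\xi,r/2)$ and $Z\subset\Delta(\xi,r)$ is a Borel set, then
$$
r^{n-2}G(y,z)\approx\omega^y(\Delta(\xi,r)),\qquad \omega^y(Z)\approx\omega^z(Z)\,\omega^y(\Delta(\xi,r)).
$$

**(G4)** If $L^*v=0$ and $0\le v\le1$ in $\Omega\cap B(\xi,r)$, and $v=0$ on $\Delta(\xi,r)$, then $v(y)\le C(|y-\xi|/r)^\beta$ in $\Omega\cap B(\xi,r)$.

**Definition 1.** The Poisson kernel $k$ is the density, with respect to $\sigma$, of the absolutely continuous part of $\omega$. For $r\ge0$ we put
$$
k_r(\xi)=\inf_{s>r}\frac{\omega(\Delta(\xi,s))}{\sigma(\Delta(\xi,s))}\in[0,1],\qquad k_\infty=1 .
$$

### 1.2. Problem statement.

An *obstacle* is a function $\psi\in H^1(\Omega)$ with $\psi\le0$ on $\partial\Omega$. Let $\mathcal K(\psi)=\{v\in H_0^1(\Omega):v\ge\psi\}$, let $f\in L_2(\Omega)$, and put
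$$
a(v,z)=\int_\Omega\{\mathcal A\nabla v\cdot\nabla z+(\mathcal Q\cdot\nabla z)v+(\mathcal B\cdot\nabla v)z+a_0vz\}\,dx .
$$
The state inequality is
$$
u\in\mathcal K(\psi),\qquad a(u,v-u)\ge\int_\Omega f(v-u)\,dx\quad\text{for all }v\in\mathcal K(\psi).\tag{1.1}
$$
It has a unique solution if $a$ is coercive. The *contact measure* $\mu\ge0$ of a solution is defined by
$$
\int_\Omega\theta\,d\mu=a(u,\theta)-\int_\Omega f\theta\,dx,\qquad\theta\in C_0^\infty(\Omega),
$$
and $\mu(\Omega)\in[0,\infty]$ is the *total contact force*.

We identify Sobolev functions with Borel quasicontinuous representatives. A nonnegative element of $H^{-1}(\Omega)$ is a Radon measure which vanishes on sets of zero capacity, and it acts on $H_0^1(\Omega)$ by integration.

**Definition 2.** For an obstacle $\psi\in H^2(\Omega)$ we define on $\partial\Omega$
$$
h=(\partial\psi/\partial N)^+,\qquad \tau=|\psi|/h\quad(\tau=\infty\text{ where }h=0).
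$$
With the convention $0\cdot\infty=0$, we set
$$
E(\psi)=\int_{\partial\Omega}h(\xi)\log\frac1{k_{\tau(\xi)}(\xi)}\,d\sigma(\xi).
$$

Thus $\tau(\xi)$ is the depth at which the tangent line to the obstacle, taken along the normal, rises above zero.

### 1.3. Main result.

**Theorem 1.** *Assume* (H1). *Let $\psi\in H^2(\Omega)$ be an obstacle, let $u$ be any solution of* (1.1), *and put $R=\|\psi\|_{H^2}+\|u\|_{H^1}+\|f\|_{L_2}$. Then*
$$
\mu(\Omega)+R\approx E(\psi)+R.\tag{1.2}
$$
*If $\psi=0$ on $\partial\Omega$, then also*
$$
\mu(\Omega)+R\approx\int_{\partial\Omega}\Bigl(\frac{\partial\psi}{\partial N}\Bigr)^+\log^+\frac1k\,d\sigma+R.\tag{1.3}
$$

**Corollary 1.** *Assume* (H1), *and let $a$ be coercive.*

$1^\circ$. *The total contact force is finite for every Lipschitz obstacle if and only if it is finite for $\psi=\delta$, and this holds if and only if $\log k\in L_1(\sigma)$.*

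$2^\circ$. *It is finite for every obstacle in $H^2(\Omega)$ if and only if $\log k\in H^{-1/2}(\partial\Omega)$, in the sense that $\int|g\log k|\,d\sigma$ is bounded on the unit ball of $H^{1/2}(\partial\Omega)$.*

The proofs occupy the rest of this section.

### 1.4. A dual description of the force.

Let $\mathcal T=\{p\in H_0^1(\Omega):0\le p\le1,\ L^*p\ge0\}$, and write $\nu_p$ for the measure $L^*p$. For an obstacle $\psi$ put
$$
F(\psi)=\sup_{p\in\mathcal T}\int_\Omega\psi^+d\nu_p=\sup_{p\in\mathcal T}\int_\Omega\mathcal A\nabla\psi^+\cdot\nabla p\,dx .
$$
The functional $F$ is monotone, positively homogeneous and lower semicontinuous in the $H^1$ norm.

**Lemma 1.** *If $p\in\mathcal T$ and $\zeta$ is Lipschitz and vanishes on $\partial\Omega$, then*
$$
\int\zeta^2|\nabla p|^2dx+\int\zeta^2d\nu_p\le C\int|\nabla\zeta|^2dx .
$$
*In particular, $\|\delta\nabla p\|_{L_2}\le C$ and $\int\delta^2d\nu_p\le C$.*

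*Proof.* Testing $L^*p\ge0$ with $\zeta^2(1-p)$ gives $\alpha\int\zeta^2|\nabla p|^2\le2M\int|\zeta||\nabla\zeta||\nabla p|$. This bounds the first integral. The second equals $2\int\zeta\,\mathcal A\nabla\zeta\cdot\nabla p$. □

**Lemma 2.** *Let $\psi$ be an obstacle, let $u$ solve* (1.1), *and put $R_0=C(\|u\|_{H^1}+\|f\|_{L_2})$. Then*
$$
F(\psi)\le\mu(\Omega)+R_0,\qquad\mu(\Omega)\le F(\psi)+R_0 .
$$
*If $\mathcal Q,\mathcal B,a_0$ and $f$ vanish, then $\mu(\Omega)=F(\psi)$.*

*Proof.* For $p\in\mathcal T$ we have
$$
\int u\,d\nu_p-\int p\,d\mu=\int\{(f-\mathcal B\cdot\nabla u-a_0u)p-(\mathcal Q\cdot\nabla p)u\}\,dx.\tag{1.4}
$$
By Hardy's inequality and Lemma 1,
$$
\int|u||\nabla p|\le\|u/\delta\|_{L_2}\|\delta\nabla p\|_{L_2}\le C\|u\|_{H^1}.
$$
Hence the right-hand side of (1.4) is at most $R_0$ in absolute value. In the last case of the lemma it is zero.

Given $p\in\mathcal T$, let $\nu'$ be the restriction of $\nu_p$ to $\{\psi>0\}$. Since $0\le\nu'\le\nu_p$, we have $\nu'\in H^{-1}(\Omega)$. By the maximum principle, $\nu'=\nu_{p'}$ with $0\le p'\le p$. Therefore
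$$
\int\psi^+d\nu_p=\int\psi\,d\nu_{p'}\le\int u\,d\nu_{p'}\le\mu(\Omega)+R_0 .
$$

For the converse, insert $v=u-\min\{u-\psi,\theta\}$ in (1.1), where $0\le\theta\in C_0^\infty(\Omega)$. This shows that $\mu$ is concentrated on $\{u=\psi\}$. Let $K$ be a compact subset of this set and $p$ its capacitary potential for $L^*$ (see [18]). Then $p\in\mathcal T$, $p=1$ quasi-everywhere on $K$, and $\nu_p$ is supported in $K$. By (1.4),
$$
\mu(K)\le\int p\,d\mu\le\int\psi\,d\nu_p+R_0\le F(\psi)+R_0 .
$$
We conclude by the inner regularity of $\mu$. □

### 1.5. The force as the integral of a maximal function.

We use dyadic cubes on $\partial\Omega$ (see [7] and [6, Lemma 2.13]). These form nested Borel partitions $\mathcal D_j$. A cube $Q\in\mathcal D_j$ has length $\ell_Q=2^{-j}$ and satisfies
$$
\Delta(\xi_Q,c\ell_Q)\subset Q\subset\Delta(\xi_Q,C\ell_Q).
$$
We keep only the generations $j\ge j_0$, where $\ell_0=2^{-j_0}$ is a constant sufficiently small compared with $r_0$. By (G1), $\omega(Q)\approx\omega(\Delta(\xi,\ell_Q))$ for $\xi\in Q$, and $\omega(Q)\approx1$ for $Q\in\mathcal D_{j_0}$. The sets
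$$
W_Q=\{(\xi,t):\xi\in Q,\ \ell_Q/2<t\le\ell_Q\}
$$
partition $\{x\in\Omega:\delta(x)\le\ell_0\}$.

For a family $m=(m_Q)$ of nonnegative numbers put
$$
\mathcal Mm(\xi)=\sup_{Q\ni\xi}\frac{m_Q}{\omega(Q)},\qquad\|m\|_*=\int_{\partial\Omega}\mathcal Mm\,d\omega .
$$
The functional $\|\cdot\|_*$ is monotone and subadditive, and $\|m\|_*\le\sum_Qm_Q$. In the next two lemmas,
$$
m_Q=\ell_Q^{-2}\int_{W_Q}\psi^+dx.\tag{1.5}
$$

**Lemma 3.** *For every obstacle, $\|m\|_*\le CF(\psi)$.*

*Proof.* Let $u$ solve (1.1) with $\mathcal Q,\mathcal B,a_0,f$ equal to zero. Then $u\ge\psi^+$ and $\mu(\Omega)=F(\psi)$. The function
$$
v_Q(y)=\ell_Q^{-2}\int_{W_Q}G(y,x)\,dx
$$
is the continuous solution in $H_0^1(\Omega)$ of $L^*v_Q=\ell_Q^{-2}1_{W_Q}$. Hence
$$
m_Q\le\ell_Q^{-2}\int_{W_Q}u\,dx=\int v_Q\,d\mu.\tag{1.6}
$$
We claim that, for $\xi\in Q$, $y\in\Omega$ and $d=|y-\xi|$,
$$
\frac{v_Q(y)}{\omega(Q)}\le CK(\xi,y),\qquad K(\xi,y):=\frac{(\delta(y)/d)^\beta}{\omega(\Delta(\xi,d))}.\tag{1.7}
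$$
Let $\Lambda$ be a large constant.

Suppose first that $d\le\Lambda\ell_Q$. By (G2), $v_Q\le C$. Since $L^*v_Q=0$ where $\delta<\ell_Q/2$, (G4) gives $v_Q(y)\le C(\delta(y)/\ell_Q)^\beta$. Also $\omega(\Delta(\xi,d))\le C\omega(Q)$, and (1.7) follows.

Suppose now that $d>\Lambda\ell_Q$, and put $r=d\min\{1/2,r_0/\operatorname{diam}\Omega\}$. For $x=(\xi',t)\in W_Q$ let $Z=\Delta(\xi',2t)$. If $\Lambda$ is large enough, then $Z\subset\Delta(\xi,r)$ and $|y-\xi'|\ge4t$. We apply the first relation in (G3), and then the second with the poles $y$ and $x_0$:
$$
t^{n-2}G(y,x)\approx\omega^y(Z)\approx\omega(Z)\,\frac{\omega^y(\Delta(\xi,r))}{\omega(\Delta(\xi,r))}.
$$
Here $\omega(Z)\approx\omega(Q)$ and $\omega(\Delta(\xi,r))\approx\omega(\Delta(\xi,d))$. Moreover, $\omega^y(\Delta(\xi,r))\le C(\delta(y)/d)^\beta$. This is trivial if $\delta(y)\ge d/8$. Otherwise it follows from (G4) in the ball of radius $d/4$ about a boundary point nearest to $y$. Integration over $W_Q$ proves (1.7).

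Next fix $y$. For $i\ge0$ consider the set
$$
Z_i=\{\xi\in\partial\Omega:2^i\delta(y)\le|\xi-y|<2^{i+1}\delta(y)\}.
$$
It is contained in $\Delta(\xi,4|\xi-y|)$ for each $\xi\in Z_i$. By (G1), $\int_{Z_i}K(\xi,y)\,d\omega(\xi)\le C2^{-i\beta}$. Thus $\int K(\xi,y)\,d\omega(\xi)\le C$.

By (1.6) and (1.7), $\mathcal Mm(\xi)\le C\int K(\xi,y)\,d\mu(y)$. Integrating with respect to $\omega$ completes the proof. □

**Lemma 4.** *For every obstacle $\psi\in H^2(\Omega)$, $F(\psi)\le C(\|m\|_*+\|\psi\|_{H^2})$.*

*Proof.* Fix $p\in\mathcal T$ and write $\nu=\nu_p$.

*Step 1.* Let $\bar\psi(x)$ be the mean of $\psi$ over $B_x$. We show that
$$
\int|\psi-\bar\psi|\,d\nu\le C\|\psi\|_{H^2}.\tag{1.8}
$$
Cover $\Omega$ by balls $B_i=B(x_i,r_i)$, $r_i=\delta(x_i)/8$, such that the balls $6B_i$ have bounded overlap. Put $D_i=\|\nabla^2\psi\|_{L_2(6B_i)}$. By Poincaré's inequality we can subtract an affine function from $\psi$ so that the difference $\phi$ satisfies
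$$
\|\phi\|_{L_2(6B_i)}+r_i\|\nabla\phi\|_{L_2(6B_i)}\le Cr_i^2D_i .
$$
For $x\in B_i$ we have $B_x\subset6B_i$. Hence $\psi-\bar\psi=\phi-\bar\phi$ and $|\bar\phi|\le Cr_i^{2-n/2}D_i$ on $B_i$.

Let $\zeta$ be a cut-off function equal to $1$ on $B_i$, supported in $2B_i$, with $|\nabla\zeta|\le C/r_i$. Lemma 1 gives $\nu(B_i)\le Cr_i^{n-2}$ and
$$
\int_{B_i}|\phi|\,d\nu\le\int\mathcal A\nabla(\zeta^2|\phi|)\cdot\nabla p\,dx\le Cr_iD_i\|\zeta\nabla p\|_{L_2}\le Cr_i^{n/2}D_i .
$$
Therefore $\int_{B_i}|\psi-\bar\psi|\,d\nu\le Cr_i^{n/2}D_i$. Summation and the Schwarz inequality give (1.8).

*Step 2.* For $x=(\xi',t)$ put $\Delta_x=\Delta(\xi',2t)$ and $\gamma(x)=t^{2-n}\omega(\Delta_x)$. We show that
$$
\int_{\Omega\cap B(\xi,r)}\gamma\,d\nu\le C\omega(\Delta(\xi,r))\qquad(\xi\in\partial\Omega,\ r\le r_0/20).\tag{1.9}
$$
Let $B'$ be the ball of radius $r$ about the point $(\xi,10r)$, and let $v(x)=|B'|^{-1}\int_{B'}G(y,x)\,dy$. Then $Lv=|B'|^{-1}1_{B'}$, so
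$$
\int v\,d\nu=|B'|^{-1}\int_{B'}p\,dy\le1 .
$$
For $y\in B'$ and $x\in\Omega\cap B(\xi,r)$, (G3) and Harnack's inequality give
$$
G(y,x)\approx\delta(x)^{2-n}\omega^y(\Delta_x)\approx\frac{\gamma(x)}{\omega(\Delta(\xi,20r))}.
$$
Together with (G1), this proves (1.9).

*Step 3.* If $z\in B_x$, then $\frac23\delta(z)<\delta(x)<2\delta(z)$. Fubini's theorem therefore yields
$$
\int(\bar\psi)^+d\nu\le C\int_\Omega\psi^+(z)\,\delta(z)^{-n}\,\nu(\{x:z\in B_x\})\,dz .
$$
By Lemma 1, the points with $\delta(z)>\ell_0$ contribute at most $C\|\psi\|_{L_1}$. If $z\in W_Q$ and $z\in B_x$, then $x$ belongs to
$$
U_Q=\{x\in\Omega:\ell_Q/3<\delta(x)<2\ell_Q,\ \operatorname{dist}(x,Q)<2\ell_Q\}.
$$
On $U_Q$ we have $\gamma\approx\ell_Q^{2-n}\omega(Q)$. The remaining points $z$ thus contribute at most
$$
C\sum_Q\frac{m_Q}{\omega(Q)}\,c_Q,\qquad c_Q=\int_{U_Q}\gamma\,d\nu.\tag{1.10}
$$

The sets $U_Q$ have bounded overlap. For $Q$ equal to $P$ or to a descendant of $P$, they lie in $B(\xi_P,C\ell_P)$. By (1.9), the sum of $c_Q$ over these cubes is at most $C\omega(P)$. Applying this to the maximal cubes with $m_P>\lambda\omega(P)$, we get
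$$
\sum_{m_Q>\lambda\omega(Q)}c_Q\le C\omega(\{\mathcal Mm>\lambda\}).
$$
Integration over $\lambda>0$ bounds (1.10) by $C\|m\|_*$. Since $\psi^+\le(\bar\psi)^++|\psi-\bar\psi|$, the lemma follows. □

### 1.6. The logarithmic integral.

**Lemma 5.** *Let $0\le h\in L_2(\sigma)$, let $\tau:\partial\Omega\to[0,\infty]$ be measurable, and put*
$$
b_Q=b_Q(\tau)=\int_{Q\cap\{\tau\le\ell_Q\}}h\,d\sigma,\qquad E=\int h\log(1/k_\tau)\,d\sigma .
$$
*Then $\|b\|_*+\|h\|_{L_2}\approx E+\|h\|_{L_2}$. If $\tau=0$ on $\{h>0\}$, then $E$ may be replaced by $E_0=\int h\log^+(1/k)\,d\sigma$.*

*Proof.* By homogeneity it suffices to prove $1+\|b\|_*\approx1+E$ when $\|h\|_{L_2}\le1$. On $\{\tau>\ell_0\}$ we have $k_\tau\approx1$, and this set does not contribute to $b$. We may therefore assume that $h=0$ there.

Call $Q$ *active at* $\xi$ if $\xi\in Q$ and $\tau(\xi)\le\ell_Q$. Every ancestor of an active cube is active. On $\{\tau\le\ell_0\}$ define, with extrema taken over the active cubes,
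$$
S=\sup\frac{b_Q}{\omega(Q)},\quad \Theta=\sup\frac{\sigma(Q)}{\omega(Q)},\quad h^*=\sup\frac{b_Q}{\sigma(Q)},\quad h_*=\inf\frac{b_Q}{\sigma(Q)} .
$$
By (G1), $\Theta\approx1/k_\tau$. The dyadic maximal theorem gives
$$
\int h\log^+h^*\,d\sigma\le\int hh^*\,d\sigma\le2 .
$$
The set $\{h_*<\lambda\}$ is covered by the sets $Q\cap\{\tau\le\ell_Q\}$, where $Q$ runs over the maximal cubes with $b_Q<\lambda\sigma(Q)$. Hence $\int_{\{h_*<\lambda\}}h\,d\sigma\le\lambda$. Integrating with respect to $d\lambda/\lambda$ over $(0,1)$, we obtain $\int h\log^+(1/h_*)\,d\sigma\le1$. Since $h_*\Theta\le S\le h^*\Theta$ almost everywhere on $\{h>0\}$, it follows that
$$
1+\int h\log^+S\,d\sigma\approx1+E.\tag{1.11}
$$

Let $\lambda_0=\max_{Q\in\mathcal D_{j_0}}1/\omega(Q)$, so that $\lambda_0\approx1$. For $\lambda>\lambda_0$ let $Q_i$ be the maximal cubes with $b_Q>\lambda\omega(Q)$. As $b_Q\le1$, each $Q_i$ has a parent $Q_i'$, and
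$$
\lambda\omega(Q_i)<b_{Q_i}\le b_{Q_i'}\le\lambda\omega(Q_i')\le C\lambda\omega(Q_i).
$$
Moreover, $\{\mathcal Mb>\lambda\}=\bigcup Q_i$ and $\{S>\lambda\}=\bigcup(Q_i\cap\{\tau\le\ell_{Q_i}\})$. Thus
$$
\lambda\,\omega(\{\mathcal Mb>\lambda\})\approx\int_{\{S>\lambda\}}h\,d\sigma .
$$
We integrate with respect to $d\lambda/\lambda$ over $(\lambda_0,\infty)$ and find
$$
\int(\mathcal Mb-\lambda_0)^+d\omega\approx\int h\log^+(S/\lambda_0)\,d\sigma .
$$
With (1.11), this proves the first assertion.

Now let $\tau=0$ on $\{h>0\}$. Differentiation of measures gives $k\ge k_0$ almost everywhere, so $E_0\le E$. Conversely, suppose that $E_0<\infty$. Then $k>0$ almost everywhere on $\{h>0\}$. Hence $h\,d\sigma=\varphi\,d\omega$, where $\varphi=h/k$ at $\sigma$-almost every point of $\{h>0\}$. The function $\mathcal Mb$ is the dyadic maximal function of $\varphi$ with respect to $\omega$, and Doob's inequality gives
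$$
\|b\|_*\le C\Bigl(1+\int\varphi\log^+\varphi\,d\omega\Bigr)\le C\Bigl(1+\int h\log^+h\,d\sigma+E_0\Bigr)\le C(1+E_0).\qquad\square
$$

*Proof of Theorem 1.* Let $D(\xi)$ be the norm of $\partial_t^2\psi(\xi,\cdot)$ in $L_2(0,\ell_0)$. Then $\|D\|_{L_2(\sigma)}+\|h\|_{L_2(\sigma)}\le C\|\psi\|_{H^2}$. Since $\psi\le0$ on $\partial\Omega$, the positive part of $\psi(\xi)+t\,\partial\psi/\partial N(\xi)$ is $h(t-\tau)^+$. Taylor's formula gives, for almost every $\xi$,
$$
|\psi^+(\xi,t)-h(\xi)(t-\tau(\xi))^+|\le t^{3/2}D(\xi).
$$
For $\ell/2<t\le\ell$ we have
$$
\tfrac14\ell\,1_{\{4\tau\le\ell\}}\le(t-\tau)^+\le\ell\,1_{\{\tau\le\ell\}}.
$$
Put $\varepsilon_Q=\ell_Q^{1/2}\int_QD\,d\sigma$. The numbers (1.5) then satisfy
$$
b_Q(4\tau)\le C(m_Q+\varepsilon_Q),\qquad m_Q\le C(b_Q(\tau)+\varepsilon_Q).
$$
Here $\sum_Q\varepsilon_Q\le C\|\psi\|_{H^2}$, and $k_{4\tau}\approx k_\tau$ by (G1). Lemmas 3, 4 and 5 now give
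$$
F(\psi)+\|\psi\|_{H^2}\approx E(\psi)+\|\psi\|_{H^2}.\tag{1.12}
$$
If $\psi=0$ on $\partial\Omega$, the same holds with $E_0$ in place of $E(\psi)$. Lemma 2 yields (1.2) and (1.3). □

*Proof of Corollary 1.* By Lemma 2 we may argue with $F$. Note that $\log^+k\in L_2(\sigma)$, because $k\in L_1(\sigma)$. Since $\delta\approx\rho$, the version of (1.12) with $E_0$ gives
$$
1+F(\delta)\approx1+\int_{\partial\Omega}\log^+(1/k)\,d\sigma.\tag{1.13}
$$
Every Lipschitz obstacle lies below a multiple of $\delta$, so $1^\circ$ follows.

Every obstacle $\psi\in H^2$ lies below a function $\tilde\psi\in H^2\cap H_0^1$ with $\|\tilde\psi\|_{H^2}\le C\|\psi\|_{H^2}$: subtract the harmonic extension of its trace. The normal derivative maps $H^2\cap H_0^1$ onto $H^{1/2}(\partial\Omega)$. Thus $F$ is finite on all $H^2$ obstacles if and only if $g\log k\in L_1(\sigma)$ for every $g\in H^{1/2}(\partial\Omega)$. The closed graph theorem gives $2^\circ$. □

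## 2. Conditions on the Coefficients (Finite Force)

Recall that $F(\psi)$ is the total contact force in the absence of load and lower order terms. By Lemma 2, those terms do not affect finiteness. We measure the oscillation of the leading coefficients by
$$
\mathcal O(x)=\frac1{|B_x|}\int_{B_x}|\mathcal A(y)-\mathcal A(x)|^2dy .
$$

**Theorem 2.** *Assume* (H1).

$1^\circ$. *We have*
$$
F(\delta)+\int_{\partial\Omega}|\log k|\,d\sigma\le C\Bigl(1+\int_\Omega\frac{\mathcal O}{\delta}\,dx\Bigr)\le C\bigl(1+\|\mathcal A\|_{H^{1/2}(\Omega)}^2\bigr).
$$

$2^\circ$. *If $|\mathcal A(x)-\mathcal A(y)|\le\eta(|x-y|)$ with $\eta$ nondecreasing, then every obstacle $\psi\in H^2(\Omega)$ satisfies*
$$
F(\psi)\le C\Bigl(1+\int_0^1\eta(t)^2\,\frac{dt}t\Bigr)\|\psi\|_{H^2}.
$$

Both parts follow from one weighted estimate.

**Lemma 6.** *For every Lipschitz function $H\ge0$ on $\overline\Omega$,*
$$
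F(\rho H)\le C\Bigl(\|H\|_{H^1}+\int_\Omega\frac{H\mathcal O}\delta\,dx\Bigr).
$$

*Proof.* Let $\mathcal A_0(x)$ be the average of $\mathcal A$ against a standard mollifier scaled to $B_x$. This matrix is locally Lipschitz and has the bounds in (H1). The $x$-gradient of the averaging kernel has integral zero, so
$$
|\mathcal A-\mathcal A_0|+\delta|\nabla\mathcal A_0|\le C\mathcal O^{1/2}\le C .
$$
Extend the normal by $N=\nabla\rho$, and put
$$
\lambda=\mathcal A_0N\cdot N+\rho,\qquad\phi=\frac{\rho H}\lambda,\qquad X=\frac{H\mathcal A_0N}\lambda,\qquad\mathcal E=H\mathcal O^{1/2}+\delta(H+|\nabla H|).
$$
Then $\lambda\approx1$, the function $\phi$ is Lipschitz and vanishes on $\partial\Omega$, and
$$
|\mathcal A\nabla\phi-X|+\rho(|X|+|\nabla X|)\le C\mathcal E .
$$

The matrix $\rho(X_iN_j-N_iX_j)$ is Lipschitz and skew-symmetric. Hence the vector field
$$
Y_i=\sum_j\partial_j\bigl(\rho(X_iN_j-N_iX_j)\bigr)
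$$
is bounded and divergence free. It differs from $|N|^2X-(X\cdot N)N$ by at most $C\mathcal E$. Since $\bigl||N|^2-1\bigr|\le C\rho$ and $X\cdot N=H(1-\rho/\lambda)$, we obtain
$$
|\mathcal A\nabla\phi-Y-HN|\le C\mathcal E.\tag{2.1}
$$

Let $p\in\mathcal T$ and $q=p-p^2/4\in H_0^1(\Omega)$. On the one hand,
$$
\begin{aligned}
\int\mathcal A\nabla\phi\cdot\nabla q\,dx
&=\int\phi\Bigl(1-\frac p2\Bigr)d\nu_p+\frac12\int\phi\,\mathcal A\nabla p\cdot\nabla p\,dx\\
&\ge\frac12\int\phi\,d\nu_p+\frac\alpha2\int\phi|\nabla p|^2dx .
\end{aligned}
$$
On the other hand, $\int Y\cdot\nabla q=0$ and
$$
\Bigl|\int HN\cdot\nabla q\Bigr|=\Bigl|\int q\operatorname{div}(HN)\Bigr|\le C\|H\|_{H^1}.
$$
By (2.1), Lemma 1 and Young's inequality,
$$
\begin{aligned}
\int\mathcal A\nabla\phi\cdot\nabla q\,dx
&\le C\|H\|_{H^1}+C\int H\mathcal O^{1/2}|\nabla p|\,dx\\
&\le C\|H\|_{H^1}+\frac\alpha2\int\phi|\nabla p|^2dx+C\int\frac{H\mathcal O}\delta\,dx .
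\end{aligned}
$$
The integral of $\phi|\nabla p|^2$ is finite and cancels. As $\phi\approx\rho H$, taking the supremum over $p$ proves the lemma. □

*Proof of Theorem 2.* The first inequality in $1^\circ$ follows from Lemma 6 with $H=1$, from (1.13), and from $\int\log^+k\,d\sigma\le1$. The second holds because
$$
\int_\Omega\frac{\mathcal O}\delta\,dx\le C\int_\Omega\int_\Omega\frac{|\mathcal A(x)-\mathcal A(y)|^2}{|x-y|^{n+1}}\,dy\,dx .
$$

In $2^\circ$ we may assume that $\psi\in H^2\cap H_0^1$, as in the proof of Corollary 1. By density and the lower semicontinuity of $F$, we may also assume that $\psi\in C^\infty(\overline\Omega)$. Then $H=|\psi|/\rho$ is Lipschitz. Near the boundary,
$$
\psi(\xi,t)/t=\int_0^1(\partial_t\psi)(\xi,st)\,ds .
$$
Since $\int_0^1s^{-1/2}ds<\infty$, Minkowski's inequality gives $\|H\|_{H^1}\le C\|\psi\|_{H^2}$. By the trace theorem, the integrals of $H$ over the surfaces $\{\delta=t\}$, $t\le r_0$, are at most $C\|H\|_{H^1}$. Finally, $\mathcal O\le\min\{4M^2,\eta(\delta)^2\}$ and $\psi\le\rho H$. The assertion follows from Lemma 6. □

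## 3. An Operator and Its Transpose (Infinite Force)

Let $\Omega$ be the unit disc and $x_0=0$. We write $F_{\mathcal A}$ to indicate the matrix. Consider a modulus $\eta$ on $(0,\infty)$ such that

$$
\text{(M1)}\qquad
\begin{cases}
1^\circ.\ \ \eta\text{ is nondecreasing},\ \eta(0+)=0,\text{ and }\eta(t)/\sqrt t\text{ is nonincreasing};\\
2^\circ.\ \ \int_0^1\eta(t)^2\,dt/t=\infty .
\end{cases}
$$

An example is $\eta(t)=(1+\log^+(1/t))^{-1/2}$.

**Theorem 3.** *Assume* (M1). *There is a uniformly elliptic matrix $\mathcal A\in C(\overline\Omega)\cap C^\infty(\Omega)$, equal to the identity on $\partial\Omega$, with the following properties.*

$1^\circ$. *$|\mathcal A(x)-\mathcal A(y)|\le\eta(|x-y|)$, and $\mathcal A\in H^\kappa(\Omega)$ for every $\kappa<1/2$.*

$2^\circ$. *$F_{\mathcal A}(\psi)=\infty$ for every obstacle $\psi\in H^2(\Omega)$ such that $\psi=0$ and $\partial\psi/\partial N>0$ on a boundary set of positive length.*

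$3^\circ$. *$F_{\mathcal A^T}(\psi)\le C\|\psi\|_{H^2}$ for every obstacle $\psi\in H^2(\Omega)$.*

*Proof.* We use the conformal coordinates $x=e^{-s+i\theta}$. Fix a smooth function $\chi$ with $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[4,\infty)$. For small $\varepsilon>0$ put $\varepsilon_j=\varepsilon\eta(4^{-j})\le1/2$ and
$$
\Pi_j(\theta)=\prod_{l=1}^j(1+\varepsilon_l\cos4^l\theta),\qquad
g(\theta,s)=s\prod_{l\ge1}\bigl(1+\varepsilon_l\chi(4^ls)\cos4^l\theta\bigr).
$$
Then $g=s$ for $s\ge1$. In the layer $4^{-j}\le s\le4^{1-j}$, writing $\Pi=\Pi_{j-1}$, we have
$$
g=s\,\Pi(\theta)\bigl(1+\varepsilon_j\chi(4^js)\cos4^j\theta\bigr).
$$
In particular, $g\to0$ uniformly as $s\to0$. If $\varepsilon$ is small, then $g_s\approx\Pi$ in this layer.

Leibniz's rule gives
$$
|\Pi^{(m)}|\le(4^j/3)^m\,\Pi\qquad(m\ge0).\tag{3.1}
$$
By (M1), $\varepsilon_l\le2^{j-l}\varepsilon_j$ for $l<j$. Hence $\sum_{l<j}\varepsilon_l4^l\le\varepsilon_j4^j$, and so
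$$
|\Pi^{(m)}|\le C\varepsilon_j4^{jm}\,\Pi\qquad(m=1,2).\tag{3.2}
$$

In the same layer,
$$
g_{ss}=\varepsilon_j\chi_2(4^js)\,4^j\Pi\cos4^j\theta,\qquad\chi_2(r)=(r\chi(r))''.
$$
This function has mean zero in $\theta$, because $\Pi$ has degree less than $4^j$. Let $Z$ be the primitive of $g_{ss}$ in $\theta$ with mean zero. It is smooth for $s>0$. In the layer, $Z=\varepsilon_j\chi_2(4^js)Z_j(\theta)$, where
$$
Z_j=\operatorname{Re}\Bigl(-i\,e^{i4^j\theta}\sum_{m\ge0}(i4^{-j})^m\Pi^{(m)}\Bigr).
$$
Indeed, the series converges by (3.1), and termwise differentiation gives $Z_j'=4^j\Pi\cos4^j\theta$. Moreover, $|Z_j|\le\frac32\Pi$.

Define
$$
b=-\frac{g_\theta+Z}{g_s},\qquad\widetilde{\mathcal A}=\begin{pmatrix}1&b\\0&1\end{pmatrix}.
$$
Then $b=0$ for $s\ge1$. In the $j$th layer, (3.2) and the bounds for $Z_j$ and $Z_j'$ give $|b|+s|\nabla b|\le C\varepsilon_j$. In the coordinates $(\theta,s)$,
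$$
\widetilde{\mathcal A}\nabla g=(-Z,g_s),\qquad\widetilde{\mathcal A}^T\nabla s=(0,1).\tag{3.3}
$$
Both fields are divergence free.

Let $\mathcal A$ be the matrix which equals $\widetilde{\mathcal A}$ in the orthonormal frame of the coordinates $(\theta,s)$. It is the identity near $0$, and
$$
|\mathcal A-I|+\delta|\nabla\mathcal A|\le C\varepsilon\eta(\delta).
$$
To estimate $|\mathcal A(x)-\mathcal A(y)|$, use the first term if $\delta(x)\le2|x-y|$ and the second otherwise. By (M1), the result is at most $C\varepsilon\eta(|x-y|)$. It is also at most $C\min\{1,|x-y|/\delta(x)\}$. For $0<\kappa<1/2$ the squared $H^\kappa$ seminorm is therefore bounded by a multiple of $\int_\Omega\delta^{-2\kappa}dx<\infty$. For small $\varepsilon$ we obtain uniform ellipticity and $1^\circ$.

By (3.3) and conformal invariance, $Lg=0$ and $L^*s=0$ in the punctured disc. Both $g$ and $s$ equal $\log(1/|x|)$ near $0$ and tend to zero at $\partial\Omega$. By the maximum principle, $g/2\pi$ and $s/2\pi$ are the Green functions of $L$ and $L^*$ with pole $0$.

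For the problem with matrix $\mathcal A^T$, (G3) thus gives $\omega(\Delta(\xi,r))\approx r$ for $r\le r_0$. Hence $k_r\approx1$ for all $r$, and $3^\circ$ follows from (1.12).

For the problem with matrix $\mathcal A$, (G3) and the identity $g(\theta,4^{-j})=4^{-j}\Pi_j(\theta)$ give
$$
k_0(e^{i\theta})\le C\liminf_{j\to\infty}\Pi_j(\theta).
$$
Put $V_j=\sum_{l\le j}\varepsilon_l^2$. By (M1), $V_j\to\infty$. Since $\log(1+r)\le r-r^2/4$ for $|r|\le1/2$,
$$
\log\Pi_j\le-\frac{V_j}8+\sum_{l\le j}\Bigl(\varepsilon_l\cos4^l\theta-\frac{\varepsilon_l^2}8\cos(2\cdot4^l\theta)\Bigr).
$$
By orthogonality, the last sum has $L_2$ norm at most $CV_j^{1/2}$. Hence $\Pi_j\to0$ in measure, and $k_0=0$ almost everywhere. On the boundary set in $2^\circ$ we have $h>0$ and $\tau=0$. Thus $E(\psi)=\infty$, and $2^\circ$ follows from (1.12). □

**Remark 1.** Theorem 3 shows that the exponent $1/2$ in Theorem 2 cannot be lowered. It also shows that the square Dini condition is sharp among moduli satisfying ((M1), $1^\circ$). The matrices $\mathcal A$ and $\mathcal A^T$ have the same quadratic form, so this form alone does not decide whether the force is finite.

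## 4. Optimal Control of the Total Contact Force

We return to the problem of [16, Section 3], in a smooth bounded domain $\Omega\subset\mathbb R^2$. The admissible controls form a nonempty set
$$
U_{ad}=\Bigl\{e\in H^2(\Omega):e_{\min}\le e\le e_{\max},\ \|e\|_{H^2}\le c_1,\ \int_\Omega e\,dx=c_2,\ e=e_0\text{ on }\partial\Omega\Bigr\}.
$$
We make the following assumptions, denoted (C1).

$1^\circ$. The coefficients are $\mathcal A(x,e(x))$, $\mathcal Q(x,e(x))$, $\mathcal B(x,e(x))$ and $a_0(x,e(x))$, given by continuous functions on $\overline\Omega\times[e_{\min},e_{\max}]$. They satisfy (H1), and the forms are coercive uniformly in $e\in U_{ad}$.

$2^\circ$. The obstacle is $\mathcal S+e$, where $\mathcal S\in H^2(\Omega)$ and $\mathcal S+e_0\le0$ on $\partial\Omega$.

$3^\circ$. The loads $f(e)$, $e\in U_{ad}$, are bounded in $L_2(\Omega)$.

Let $\mu_e$ be the contact measure of the state $u(e)$. The cost is
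$$
\mathcal I(e)=\mu_e(\Omega)+\|e\|_{L_2}^2 .
$$
We write $E_e$ for the functional of Definition 2 formed with the matrix $\mathcal A(\cdot,e(\cdot))$. In this section, constants may also depend on the bounds in (C1) and in the definition of $U_{ad}$, and on $\|\mathcal S\|_{H^2}$.

**Theorem 4.** *Under* (C1) *the following assertions hold.*

$1^\circ$. *$1+\mathcal I(e)\approx1+E_e(\mathcal S+e)$, uniformly in $e\in U_{ad}$.*

$2^\circ$. *If $\mathcal S+e_0\le-\varepsilon<0$ on $\partial\Omega$, then $\mathcal I\le C\log(2+1/\varepsilon)$ on $U_{ad}$.*

$3^\circ$. *If $\mathcal A$ has a joint modulus of continuity $\eta$ with $\int_0^1\eta(t)^2dt/t<\infty$, then $\mathcal I$ is bounded on $U_{ad}$.*

*Moreover, for every $\eta$ satisfying* (M1) *there are data in the unit disc satisfying* (C1), *with $\mathcal A$ of modulus $\eta$, such that $\mathcal I(e)=\infty$ for every $e\in U_{ad}$. For the same data with $\mathcal A$ replaced by $\mathcal A^T$, the cost is bounded on $U_{ad}$.*

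*Proof.* Inserting $v=(\mathcal S+e)^+$ in the state inequality shows that the states are bounded in $H^1(\Omega)$. The quantity $R$ of Theorem 1 is therefore bounded on $U_{ad}$, which proves $1^\circ$.

Iterating (G1) gives $k_r\ge c\min\{1,r\}^d$ for a constant $d$. Under the hypothesis of $2^\circ$ we have $\tau\ge\varepsilon/h$. Hence
$$
E_e(\mathcal S+e)\le C\int h\bigl(1+\log^+(h/\varepsilon)\bigr)d\sigma\le C\log(2+1/\varepsilon),
$$
because $h$ is bounded in $L_2(\sigma)$.

The set $U_{ad}$ is bounded in $C^{0,1/2}(\overline\Omega)$. In case $3^\circ$, the matrices $\mathcal A(\cdot,e(\cdot))$ therefore have the common modulus $\eta(C\sqrt t)$, and
$$
\int_0^1\eta(C\sqrt t)^2\,\frac{dt}t=2\int_0^C\eta(s)^2\,\frac{ds}s<\infty .
$$
Theorem 2 and Lemma 2 prove $3^\circ$.

For the last assertion take the matrix of Theorem 3, independent of $e$, and put
$$
\mathcal Q=\mathcal B=0,\quad a_0=1,\quad f(e)=0,\quad e_0=e_{\min},\quad\mathcal S(x)=1-|x|^2-e_{\min}.
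$$
Choose any constants for which $U_{ad}$ is nonempty. Every admissible control satisfies $\mathcal S+e\ge1-|x|^2$. By Theorem 3,
$$
F_{\mathcal A}(\mathcal S+e)\ge F_{\mathcal A}(1-|x|^2)=\infty,\qquad F_{\mathcal A^T}(\mathcal S+e)\le C .
$$
Lemma 2 completes the proof. □

**Remark 2.** The $H^2$ regularity of the state quoted in [16, Section 3] requires more than continuity of the coefficients. The lower semicontinuity argument there does not use it, provided the cost may take the value $+\infty$. Theorem 4 shows that the minimum can indeed be $+\infty$.
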